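# The Completeness of First-Order Decomposition Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A liftable first-order decomposition tree (FO-dtree) certifies, from the structure of a model alone, that exact inference is polynomial in the domain size. In this paper, we ask whether any other structural certificate could cover more models. For models in normal form over one domain, we show that none can, once a restriction on the shape of the trees is removed. We assign to each structure an integer $d$, its *depth*, which is computable in polynomial time. The grounding over $n$ objects has treewidth of order $n^d$, and a single FO-dtree attains this width up to a constant factor. If $d\le 1$, that tree is liftable. If $d\ge2$, inference is $\#\mathrm P_1$-hard for suitable fixed ranges of the random variables. Thus, unless $\#\mathrm P_1\subseteq\mathrm{FP}$, a structure guarantees polynomial inference exactly when its ground treewidth is at most linear.

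## 1 Introduction

Lifted inference uses the interchangeability of objects to answer queries in models whose groundings are too large for propositional methods [18]. Taghipour, Davis and Blockeel [21] introduced FO-dtrees to describe such computations. They showed that inference is polynomial in the domain size when no parametrized random variable in a cluster of the tree has more than one logical variable. They call such a tree *liftable*. The condition depends only on which variables occur together in factors, and ignores the potentials.

In the propositional case, the corresponding condition is bounded treewidth, and it has a converse. Under various complexity assumptions, no other restriction on the graph makes inference tractable [3, 4, 15].

To our knowledge, no such converse is known for lifted inference. Existing completeness results show that an algorithm handles a syntactic class, such as the models with two logical variables [22, 23]. Recent width measures reduce the degree of the polynomial within that class [24]. Existing lower bounds construct particular hard theories [8], using three variables [2], two linear orders [11], or function symbols [13]. These results do not tell us whether a *given* structure without a liftable tree is hard, or merely needs a new lifting operator.

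We answer this question for all structures in normal form over one domain, with any number of logical variables and predicates of any arity. First, we define the *depth* of a structure and compute it by graph reachability. Second, we show that depth determines both the best FO-dtree and the growth of the ground treewidth. Insisting on a symmetric decomposition therefore costs only a constant factor in width. Third, we prove our main result: *every* structure without a liftable tree is $\#\mathrm P_1$-hard. Fourth, we show that hardness persists for one fixed choice of positive real potentials.

## 2 Background

As in [21], we shorten logical variable to *logvar* and random variable to *randvar*. We write $[n]=\{1,\dots,n\}$ and $(n)_k=n(n-1)\cdots(n-k+1)$. The indicator of a condition $E$ is $\mathbf 1[E]$.

### 2.1 Structures and inference

A *parametrized randvar* (PRV) is a predicate applied to distinct logvars. A *parfactor* $\phi(A_1,\dots,A_j)$ applies a potential to a list of PRVs. All logvars range over the same domain $[n]$. We use the normal form of [21], so a parfactor stands for one factor for each *injective* substitution of objects for its logvars. We leave these inequality constraints implicit. The set of objects in a randvar or factor $a$ is $\mathrm{obj}(a)$.

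A *structure* $G$ is a finite list of parfactors with the ranges and potentials left unspecified. Its *ground graph* joins two randvars when they share a factor. The treewidth of this graph is $\mathrm{tw}_G(n)$.

Fix a finite range for each predicate. *Inference* is then the following problem: given $n$ in unary and a nonnegative rational table for each parfactor, compute the partition function $Z_G(n)$. Treating the potentials as input follows [14]. We return to fixed potentials in Theorem 3.

The class $\#\mathrm P_1$ is the restriction of $\#\mathrm P$ to unary inputs, and hardness refers to polynomial-time Turing reductions. If $\#\mathrm P_1\subseteq\mathrm{FP}$, then $\mathrm E=\mathrm{NE}$ (see [11]).

### 2.2 FO-dtrees

A *dtree* [5] is a rooted tree whose leaves are the ground factors. The *context* of a node consists of the randvars that occur both below it and elsewhere. The *cluster* of an internal node consists of its context and the randvars shared by two of its children. The cluster of a leaf consists of the randvars of its factor. The clusters form a tree decomposition of the ground graph.

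An *FO-dtree* is a finite rooted tree that may also contain *DPG nodes* (decomposition into partial groundings). A DPG node binds $k\ge1$ new representative objects and has one child. Each leaf holds a factor whose objects are exactly the representatives bound above it.

To ground the tree, we proceed top-down. At each DPG node, we make one copy of the child for each $k$-subset of the objects not yet bound, substituting that subset in some order. Subtrees without factors are discarded. The tree is an FO-dtree *for $G$* if the result is a dtree for the grounding of $G$, for every $n$ and every choice of these orders.

**Definition 1 (Order).** The *order* of an FO-dtree is the least $d$ such that, in every grounding, each randvar in the cluster of a node has at most $d$ objects that are not bound strictly above that node. The tree is *liftable* if its order is at most $1$.

In the terms of [21], the order is the largest number of logvars in a PRV of a cluster. We depart from that paper in one respect. Its definition also requires the child of a DPG node to split immediately into $k!$ subtrees that differ by permutations of the representatives. The construction algorithm in its appendix does not enforce this requirement, and neither do we. Example 2 shows that it has to be dropped.

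## 3 The depth of a structure

In this section, we measure how far information can travel through randvars with many objects. We take the domain to be infinite. A *walk* is a sequence $a_0,\dots,a_\ell$ of randvars in which consecutive members are two arguments of one factor. Its *core* is $\bigcap_i\mathrm{obj}(a_i)$.

**Definition 2 (Depth).** The depth of a walk with core $K$ is $\min_i|\mathrm{obj}(a_i)\setminus K|$. The *depth* of $G$ is the largest depth of a walk.

**Example 1.** The following structures have the depths shown.

| Structure | Depth |
|---|---|
| $\phi(F(X,Y),F(Y,X))$ | 0 |
| $\phi(S(X),F(X,Y),S(Y))$ | 1 |
| $\phi(F(X,Y),F(X,Z))$ | 1 |
| $\phi(F(X,Y),F(Y,Z))$ | 2 |
| $\phi_1(F(X,Y),A(X,Z)),\ \phi_2(F(X,Y),B(Y,Z))$ | 2 |

In the last line, $A(1,3),F(1,2),B(2,4)$ is a walk of depth 2, although each parfactor alone has depth 1. $\Box$

**Computing the depth.** For a threshold $s$, we form a graph on the argument positions of the predicates of arity at least $s$. Consider each ordered pair $(A,B)$ of PRVs of such predicates in a common parfactor, and each logvar $X$ of $A$. If $X$ occurs in $B$, join its position in $A$ to its position in $B$. Otherwise, mark its position in $A$. A position is *$s$-loose* if its connected component contains a mark.

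**Proposition 1.** *The depth of $G$ is the maximum, over its predicates $P$, of the number of $\mathrm{arity}(P)$-loose positions of $P$. In particular, it is computable in time polynomial in the size of $G$.*

*Proof.* Take a walk of depth $d$, and a member $a$ of least arity $s$. Then $a$ has $d$ objects outside the core. Following any one of them along the walk until it first disappears shows that its position in $a$ is $s$-loose.

Conversely, suppose a randvar $a$ of arity $s$ has $d$ positions that are $s$-loose. For each of them, a path to a mark gives a walk from $a$, through randvars of arity at least $s$, that loses the corresponding object. Traverse these walks in turn, forward and back. The resulting walk has a core of size at most $s-d$, and hence depth at least $d$. $\Box$

## 4 Optimal FO-dtrees

An FO-dtree treats all unbound objects alike, whereas a ground dtree may break symmetry freely. This freedom never improves the growth rate of the width.

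**Theorem 1.** *Let $G$ have depth $d$. Then the least order of an FO-dtree for $G$ is $d$, and $\mathrm{tw}_G(n)+1=\Theta(n^d)$.*

*Proof sketch.* Set aside the randvars with at most $d$ unbound objects. Each remaining component has an unbound object common to all its randvars, and a DPG node can bind the common objects. Conversely, the symmetric copies of a walk of depth $d$ form a system of paths that no set of $o(n^d)$ randvars can cut evenly. The full proof is in Appendix A. $\Box$

Exact treewidths are known for particular symmetric families, such as Kneser graphs [7]. Theorem 1 gives the growth rate for every structure.

**Example 2.** The structure $\phi(F(X_1,X_2,Y_1,Y_2),F(X_2,X_1,Y_2,Y_1),E(X_1,X_2))$ has depth 0, and hence bounded treewidth. However, it has no liftable tree that obeys the $k!$ requirement.

To see this, note that its factors form one orbit under renaming of objects. A tree therefore cannot branch above its first DPG node, and that node groups the factors by the objects at a fixed nonempty set of logvars. Keeping $E$ out of its cluster forces this set to lie in $\{X_1,X_2\}$. Keeping $F$ out then forces it to be $\{X_1,X_2\}$. Once $x_1,x_2$ are bound, two orbits of factors remain. The requirement puts them in different subtrees, which share $F(x_1,x_2,Y_1,Y_2)$. $\Box$

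## 5 Complexity of inference without a liftable tree

We now show that a liftable tree is necessary as well as sufficient.

**Theorem 2.** *If $G$ has depth at most $1$, then inference takes polynomial time for every fixed choice of ranges. If $G$ has depth at least $2$, then there are fixed ranges for which inference is $\#\mathrm P_1$-hard, even when the table entries are positive integers written in unary.*

**Corollary 1.** *The following are equivalent:*

1. *$G$ has a liftable FO-dtree;*
2. *$\mathrm{tw}_G(n)=O(n)$;*
3. *$\mathrm{tw}_G(n)=o(n^2)$.*

*Unless $\#\mathrm P_1\subseteq \mathrm{FP}$, they are also equivalent to inference being polynomial for every choice of ranges.*

**Why large treewidth is not enough.** A propositional reduction writes different potentials into different parts of a large grid. Here there are only finitely many tables, so the model has to generate its own coordinates. Moreover, in the last structure of Example 1, the rest of the model sees the matrix $F$ essentially only through its row and column histograms. Counting matrices is $\#\mathrm P$-hard when the margins are listed individually [16], but a symmetric model cannot list them.

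We obtain coordinates from the *half graph*, the matrix $\mathbf 1[i+j\ge m]$. It is known to be forced in the limit by finitely many subgraph densities [17], for instance by those of short paths and the four-cycle [10]. We need to force it exactly, and from degrees alone.

Let $m=3M$. Write $a\in\{0,\dots,m-1\}$ as $a=Mt+\rho$ with $0\le\rho<M$. We call $t\in\{0,1,2\}$ the *class* of $a$, and put $\hat a=3\rho+t$. The map $a\mapsto\hat a$ is a permutation.

A list $(a_x)_{x\in[m]}$ of such numbers is *balanced* if its class sizes and the sums $\sum a_x$, $\sum a_x^2$, $\sum\hat a_x^2$ equal those of the list $0,\dots,m-1$. It is *supported* by a list $(b_y)_{y\in[m]}$ if some $A\in[0,1]^{m\times m}$ satisfies
$$\sum_yA_{xy}=\hat a_x,\qquad \sum_{x:\ a_x\text{ has class }t}A_{xy}=\Big\lfloor\frac{b_y+t}{3}\Big\rfloor\qquad\text{for all }x,y,t. \tag{1}$$

**Lemma 1 (Rigidity).** *If two balanced lists support each other, then both are permutations of $0,\dots,m-1$.*

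*Proof sketch.* The distance of each list from a permutation is at most $2/3$ of that of the other. See Appendix B. $\Box$

*Proof sketch of Theorem 2.* A shortest walk of depth at least 2 reduces $G$ to one of two basic forms. In both, many auxiliary randvars see the degrees of any one object. By repetition, they can enforce polynomial equations on those degrees. Lemma 1 turns such equations into coordinates, on which we lay out a hard tiling problem. The full proof is in Appendix C. $\Box$

**Fixed potentials.** The reduction need not vary the potentials, if we allow them to be real.

**Theorem 3.** *If $G$ has depth at least $2$, then there are fixed ranges and fixed polynomial-time computable table entries in $[1,2]$ for which the following is $\#\mathrm P_1$-hard: given $n$ and $p$ in unary, compute $Z_G(n)$ with additive error at most $2^{-p}$.*

The proof is in Appendix D.

**The role of the single domain.** The structure $\phi(F(X,Y),H(Z,W))$ has depth 2, and so is hard. If its logvars instead range over four disjoint domains, the treewidth is still quadratic, but the partition function is a sum over pairs of histograms. The last assertion of Corollary 1 therefore does not extend unchanged to several domains.

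## 6 Conclusion

For models in normal form over one domain, liftable FO-dtrees capture all the tractability that structure alone can guarantee, unless $\#\mathrm P_1\subseteq\mathrm{FP}$. Whether such a tree exists can be decided in polynomial time. Methods that go further, such as domain recursion [9], must use properties of the ranges or the potentials. Our hard instances have large ranges, and potentials that are either part of the input or real. We leave open the classification for Boolean ranges, for fixed rational potentials, and for several domains.

# Appendix

Throughout, $\mathrm{Fix}(K)$ is the group of permutations of the domain that fix $K$ pointwise and move finitely many objects. Constants may depend on $G$ and on the ranges. In reductions, instances of bounded size are solved directly.

## A Proof of Theorem 1

**Constructing a tree of order $d$.** We work over the infinite domain. For a finite set $K$, call a randvar *$K$-heavy* if it has more than $d$ objects outside $K$. A *$K$-block* is a $\mathrm{Fix}(K)$-invariant set $\mathcal B$ of factors such that:

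- every factor of $\mathcal B$ contains all objects of $K$;
- every $K$-heavy randvar of $\mathcal B$ contains all objects of $K$, and occurs in no factor outside $\mathcal B$.

The set of all factors is an $\emptyset$-block, and a union of $K$-blocks is a $K$-block.

Split a $K$-block $\mathcal B$ into components by connecting factors that share a $K$-heavy randvar. If a component $\mathcal C$ has $K$-heavy randvars, let $\kappa(\mathcal C)$ be the intersection of their object sets. Otherwise $\mathcal C$ is a single factor, and $\kappa(\mathcal C)$ is its object set.

In the first case, $\kappa(\mathcal C)\supsetneq K$. Indeed, the intersection is attained by finitely many heavy randvars, and some walk through heavy randvars of $\mathcal C$ visits them all. If its core were $K$, its depth would exceed $d$.

We claim that $\mathcal C$ is a $\kappa(\mathcal C)$-block. The two listed conditions hold because a $\kappa(\mathcal C)$-heavy randvar is $K$-heavy. Invariance is clear for a single factor. Otherwise we use the usual argument for least supports [6]. The group $\mathrm{Fix}(K)$ permutes the components, so $\mathrm{Fix}(\mathrm{obj}(a))$ preserves $\mathcal C$ for each $K$-heavy $a$ in $\mathcal C$. Moreover, $\mathrm{Fix}(S)$ and $\mathrm{Fix}(S')$ generate $\mathrm{Fix}(S\cap S')$ for finite $S,S'$, since $(u\,v)=(u\,z)(v\,z)(u\,z)$ for a fresh object $z$. This proves the claim.

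For $K'\supsetneq K$, let $\mathcal B_{K'}$ be the union of the components with $\kappa(\mathcal C)=K'$. It is a $K'$-block, and $\pi\mathcal B_{K'}=\mathcal B_{\pi K'}$ for $\pi\in\mathrm{Fix}(K)$. The tree for $\mathcal B$ has an ordinary root with the following children:

- a leaf for each of the finitely many factors of $\mathcal B$ with object set $K$;
- for each $k\ge1$ with $\mathcal B_{K\cup\{x_1,\dots,x_k\}}\ne\emptyset$, a DPG node that binds new objects $x_1,\dots,x_k$ and has the tree for that block as its child.

The recursion stops because factors have boundedly many objects. By induction, grounding the tree over $[n]\supseteq K$ lists each factor of $\mathcal B$ with objects in $[n]$ exactly once, whichever orders are chosen.

A $K$-heavy randvar occurs in only one component, and hence below only one ground child of one of these DPG nodes. It therefore lies in neither the cluster of that node nor the cluster of the root. At a leaf, all objects are bound. Thus the tree has order at most $d$. Its ground clusters have size $O(n^d)$, so $\mathrm{tw}_G(n)=O(n^d)$.

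**The lower bound.** The next lemma is also used in Appendix C.

**Lemma 2.** *Let $a_0,\dots,a_\ell$ be a walk with core $K$, and call images under $\mathrm{Fix}(K)$ copies. For large $n$, any two copies of $a_0$ over $[n]$ are joined by a walk over $[n]$ of bounded length, whose steps are copies of the given steps or their reversals.*

*Proof.* Let $o\in\mathrm{obj}(a_0)\setminus K$. Choose $a_j$ not containing $o$, and an object $z$ not used in the walk. The transposition $(o\,z)$ fixes $a_j$. Following $a_0,\dots,a_j$ and then its image backwards therefore leads from $a_0$ to $(o\,z)a_0$.

By symmetry, in any copy of $a_0$ we can replace any one object outside $K$ by any absent object, in at most $2\ell$ steps. Boundedly many replacements connect two given copies, through a third copy that shares only $K$ with them. $\Box$

We now use a routing argument familiar from vertex-transitive graphs [1]. Let $d\ge1$, take a walk of depth $d$ with core $K$, and let $O$ be the set of copies of $a_0$ over $[n]$. By the separator property of treewidth [19], there is a set $S$ of at most $\mathrm{tw}_G(n)+1$ randvars whose deletion leaves at most $|O|/2$ members of $O$ in each component.

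Choose two members of $O$ independently and uniformly, and join them by Lemma 2. Apply a uniformly random permutation of $[n]\setminus K$ to the resulting walk. Its ends are still independent and uniform, so it meets $S$ with probability at least $1/2$. It has $O(1)$ members, each uniformly distributed in an orbit of size at least $(n-|K|)_d$. Hence $|S|=\Omega(n^d)$.

This proves the treewidth bound. It also excludes trees of order less than $d$, whose clusters would have size $O(n^{d-1})$. $\Box$

## B Proof of Lemma 1

Let $e=(0,\dots,m-1)$. For a list $a$, let $\delta(a)$ be the Euclidean distance from $e$ to $a$ sorted increasingly. It suffices to prove $3\delta(a)\le2\delta(b)$ when $a,b$ are balanced and (1) holds. The same inequality with the roles exchanged then gives $\delta(a)=\delta(b)=0$.

Index the columns so that $b_0\le\dots\le b_{m-1}$, and put $\eta=b-e$. Balance gives $\sum_j\eta_j=0$ and $-2\langle e,\eta\rangle=\|\eta\|^2$. For $0\le p<m$, put $\gamma_p=|\{j:p+b_j\ge m\}|$. Then
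$$\|\gamma\|^2=\sum_{j,j'}\min(b_j,b_{j'})=\sum_j(2m-1-2j)\,b_j .$$
For $b=e$ we have $\gamma=e$. Subtracting this case gives
$$\|\gamma\|^2-\|e\|^2=\sum_j(2m-1-2j)\,\eta_j=\|\eta\|^2. \tag{2}$$

Next, sum $|2(p+j-m)+1|$ over the symmetric difference of the sets $\{(p,j):p+b_j\ge m\}$ and $\{(p,j):p+j\ge m\}$. Column $j$ contributes the first $|\eta_j|$ odd numbers. Since $b$ is sorted, row $p$ contributes the first $|\gamma_p-p|$ odd numbers. Therefore
$$\|\gamma-e\|^2=\|\eta\|^2. \tag{3}$$

Each class contains $M$ rows. Sort each class increasingly, and give the row of rank $i\in\{0,\dots,M-1\}$ in class $t$ the index $p=3i+t$. Let $r_p=\hat a_p$ be its row sum. Then $r_p-p=3(a_p-Mt-i)$, so $\|r-e\|=3\delta(a)$. Balance also gives $\|r\|=\|e\|$.

Exactly $\lfloor(b_j+t)/3\rfloor$ indices $p\equiv t\pmod 3$ satisfy $p\ge m-b_j$, and they carry the largest values $r_p$ of class $t$. Since $0\le A_{pj}\le1$, equation (1) gives $\sum_pr_pA_{pj}\le\sum_{p\ge m-b_j}r_p$. Summing over $j$ yields $\|r\|^2\le\langle r,\gamma\rangle$. By (2),
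$$\|r-\gamma\|^2\le\|\gamma\|^2-\|r\|^2=\|\eta\|^2 .$$
Together with (3), this gives $3\delta(a)=\|r-e\|\le2\|\eta\|=2\delta(b)$. $\Box$

## C Proof of Theorem 2

### C.1 Depth at most one

This part is the counting argument of [21]. We include it because our trees are slightly more general.

Take a tree of order at most 1, and a ground node $T$ with the set $K$ of objects bound above it. The set of factors below $T$ does not depend on the orders chosen at or below $T$, since its complement does not. Likewise, the factors below a ground child of a DPG node do not depend on how its subset is ordered. It follows that the factors below $T$, its context and its cluster are all $\mathrm{Fix}(K)$-invariant.

An assignment to the cluster consists of the values of boundedly many randvars within $K$, and one vector of bounded length for each object outside $K$. Its orbit under $\mathrm{Fix}(K)$ is determined by the former values and the histogram of the vectors. So there are polynomially many orbits, and the same holds for the context.

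For an assignment $\omega$ to the context, let $M_T(\omega)$ be the product of the factors below $T$, summed over their other randvars. At an internal node, $M_T(\omega)$ is the sum, over extensions of $\omega$ to the cluster, of the product of the children's values. This summand is constant on orbits. The number of extensions in a given orbit is a product of multinomial coefficients.

We can therefore tabulate $M_T$ on orbits, bottom-up, using one representative of each orbit. There are polynomially many ground nodes, and all numbers have polynomial length. The value at the root is $Z_G(n)$.

### C.2 Reduction to two basic structures

The *profile* of an assignment records, for each parfactor and each entry of its table, how many ground factors use that entry. For large $n$, it also determines the histogram of each predicate. The *census* at $n$ lists the number of assignments with each profile.

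The census is the coefficient list of $Z_G(n)$ as a polynomial in the table entries. This polynomial has a fixed number of variables and degree $n^{O(1)}$. By interpolation, as in [2, 12], we can compute the census from inference with polynomially bounded positive integer entries. It therefore suffices to show that the census is hard.

We say that $G$ *simulates* $G'$ if, for all ranges of $G'$, there are ranges of $G$ such that the census of $G'$ reduces to that of $G$. This relation is transitive.

**Lemma 3.** *A structure of depth at least $2$ simulates a structure of one of the following forms, in which all arities are at least $2$:*

*(a) $\phi(C(X_1,\dots,X_k),B(Y_1,\dots,Y_r))$;*

*(b) the two parfactors $\phi_i(C(X_1,\dots,X_k),B_i(X_i,Y_2,\dots,Y_{r_i}))$, for $i=1,2$.*

*Proof.* Take a shortest walk $a_0,\dots,a_\ell$ of depth at least 2, and let $K$ be its core. Then $\ell\ge1$.

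*Unfolding the walk.* Define a structure $\Pi$ with distinct predicates $P_0,\dots,P_\ell$. Its parfactor $\psi_i$ consists of the two PRVs responsible for step $i$, with their predicates renamed $P_{i-1}$ and $P_i$.

Given ranges for $\Pi$, give each predicate of $G$ the product of the ranges of the $P_i$ that come from it. An empty product has one element. Assignments of $G$ and of $\Pi$ now correspond bijectively. Every grounding of $\psi_i$ extends to the same number of groundings of its original parfactor. So the profile in $G$ determines the profile in $\Pi$, and $G$ simulates $\Pi$.

*Removing the core.* Each $\psi_i$ preserves the objects at the positions occupied by $K$. Let $\Pi'$ be $\Pi$ with these positions deleted. The grounding of $\Pi$ is a disjoint union of groundings of $\Pi'$, so
$$Z_\Pi(n)=Z_{\Pi'}(n-|K|)^{(n)_{|K|}}.$$
At positive integer potentials, we can extract the integer root and then interpolate. Hence $\Pi$ simulates $\Pi'$. We now regard the $a_i$ as a walk in $\Pi'$. It has empty core, and all arities are at least 2.

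*Contracting an interval.* Let $I$ be an interval of indices, and let $J$ be the core of $(a_i)_{i\in I}$. Give the $P_i$ with $i\in I$ a common range. Keep only the profiles in which every factor between two of these predicates has equal values on its two arguments.

These factors preserve the tuple of objects at the positions of $J$. By Lemma 2, they connect all randvars of the first predicate of $I$ that have the same such tuple. Every other randvar of the interval is connected to one of that predicate. The retained assignments on the interval are thus exactly the assignments of a single predicate $C$ of arity $|J|$.

A parfactor $\psi_i$ at the boundary of $I$ now acts as a parfactor between $C$ and the neighboring predicate. Each ground factor of this new parfactor is repeated the same number of times, so we can recover its profile.

*Choosing the interval.* Let $U$ and $V$ be the cores of $a_0,\dots,a_{\ell-1}$ and of $a_1,\dots,a_\ell$. Both are nonempty, since the walk is shortest. Also $U\cap\mathrm{obj}(a_\ell)=V\cap\mathrm{obj}(a_0)=\emptyset$.

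If $|U|\ge2$, contracting $\{0,\dots,\ell-1\}$ gives form (a). The case $|V|\ge2$ is symmetric. Otherwise $U=\{x\}$ and $V=\{y\}$ with $x\ne y$, and $\ell\ge2$. The core of $a_1,\dots,a_{\ell-1}$ then meets $\mathrm{obj}(a_0)$ exactly in $x$, and $\mathrm{obj}(a_\ell)$ exactly in $y$. Contracting this interval gives form (b), up to the order of arguments. $\Box$

### C.3 Enforcing equations on degrees

Fix $k\ge2$, a finite label set $\Lambda$, and a bound on the degrees of polynomials. A *partial labeling* assigns labels to some of the injective $k$-tuples over $[N]$. For an object $x$, let $\deg(x)\in\mathbb N^\Lambda$ be the histogram of the labeled tuples that contain $x$. Let $\deg_i(x)$ be the histogram of those with $x$ at position $i$.

The *degree problem* asks for the number of *good* partial labelings with a given total histogram $h$. It has two versions. In version (a), good means that $q(\deg(x))=0$ for all $x$. In version (b), it means that $q_1(\deg_1(x))=q_2(\deg_2(x))=0$ for all $x$. The input consists of $N$, $h$ and the integer polynomials, which must vanish at $0$. All numbers are written in unary.

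**Lemma 4.** *Each version of the degree problem reduces to the census of any structure of the corresponding form in Lemma 3 with the same $k$, for suitable fixed ranges.*

*Proof.* By squaring, assume that the polynomials are nonnegative. Let $s=\sum_\lambda h_\lambda\ge1$, and let $R\ge1$ be a polynomially bounded upper bound for them on $\{0,\dots,s\}^\Lambda$. We first count good labelings over a much larger domain $[n]$. Give $C$ the range $\Lambda\cup\{\text{blank}\}$, and let $\sigma$ range over its assignments with histogram $h$ on $\Lambda$.

*A gap.* Call the randvars of $B$, or of $B_1$ and $B_2$, *testers*. For a tester $b$, let $v_b$ be the histogram of the labeled tuples that share a factor with it. Put $d_b=h-v_b$ in version (a), and $d_b=v_b$ in version (b). Let $q_b$ and $r_b$ be the polynomial and the arity belonging to its predicate, and let $r=\max_b r_b$. Define
$$\xi_b=q_b(d_b)/n^{r_b-2},\qquad \Xi(\sigma)=\sum_b\xi_b .$$

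Call an object *used* if it lies in a labeled tuple. At most $ks$ objects are used. A tester with no used object has $d_b=0$. Now suppose $b$ has exactly one used object $x$. In version (a), $d_b=\deg(x)$. In version (b), a tester of $B_i$ has $d_b=\deg_i(x)$ if $x$ is its first argument, and $d_b=0$ otherwise. Finally, each predicate has at most $r^2(ks)^2n^{r_b-2}$ testers with two or more used objects.

If $\sigma$ is good, only the last kind of tester contributes to $\Xi$. If $\sigma$ is bad, at least $(n-ks)_{r_b-1}$ testers of one predicate have $q_b(d_b)\ge1$. Put $Q=2r^2(ks)^2R$. For $n\ge2(ks+r)$, we obtain
$$\Xi(\sigma)\le Q\ \text{ if $\sigma$ is good},\qquad \Xi(\sigma)\ge n/2^r\ \text{ if $\sigma$ is bad}. \tag{4}$$
Since $r_b\ge2$, we also have $0\le\xi_b\le Q$ for every $\sigma$ and $b$.

*Computing with testers.* Let $f_\sigma(t)=\prod_b(1-t\xi_b)$. We claim that the census gives $\sum_\sigma f_\sigma(t)$ for any rational $t$.

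Write $1-t\xi_b=p_b(v_b)$. For given $t,h,n$, the polynomial $p_b$ depends only on the predicate of $b$, and its degree is at most a constant $D$. With indeterminates $\varepsilon$ and $y=(y_\lambda)$, expand
$$p_b\Big(\frac{y-\mathbf 1}{\varepsilon}\Big)=\sum_{j\in\{0,\dots,D\}^\Lambda}c_{b,j}(\varepsilon)\,y^j ,$$
where the $c_{b,j}$ are Laurent polynomials. Give the testers the range $\{0,\dots,D\}^\Lambda$. Summing over their values $j_b$ gives
$$\sum_\sigma\sum_{(j_b)}\prod_b c_{b,j_b}(\varepsilon)(1+\varepsilon)^{\langle j_b,v_b\rangle}
=\sum_\sigma\prod_b p_b\bigg(\Big(\frac{(1+\varepsilon)^{v_{b,\lambda}}-1}{\varepsilon}\Big)_{\lambda\in\Lambda}\bigg).$$
Each summand on the left depends only on the profile, so we can compute the left side from the census in polynomial time. The right side is a polynomial in $\varepsilon$ with constant term $\sum_\sigma f_\sigma(t)$. This proves the claim.

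*Filtering.* Put $L=\lceil n^{1/3}\rceil$ and $\tau=1/(LQ)$, and define
$$E(\sigma)=\sum_{j=1}^L(-1)^{j-1}\binom Lj f_\sigma(j\tau).$$
For $0\le t\le L\tau$, every factor of $f_\sigma(t)$ lies in $[0,1]$. Hence $|f_\sigma^{(L)}(t)|\le\Xi^L$ and $0\le f_\sigma(t)\le e^{-t\Xi}$.

Up to sign, $1-E(\sigma)$ is the $L$-th finite difference of $f_\sigma$ at $0$ with step $\tau$. For good $\sigma$, (4) therefore gives $|1-E(\sigma)|\le(\tau Q)^L\le2^{-L}$. For bad $\sigma$, it gives $|E(\sigma)|\le2^Le^{-n/(2^rLQ)}$, which is at most $2^{-L}$ once $n\ge2^{r+1}L^2Q$.

There are at most $n^{ks}$ labelings $\sigma$. For all $n$ above a threshold $n_0$ that is polynomial in the input, the conditions on $n$ hold and $n^{ks}2^{-L}<1/2$. Rounding $\sum_\sigma E(\sigma)$ then gives the exact number $g(n)$ of good labelings.

*Returning to $N$.* Unused objects do not affect goodness, because the polynomials vanish at $0$. So for all $n$, we have $g(n)=\sum_{u\le ks}g_u\binom nu$, where $g_u$ counts the good labelings that use exactly the objects of $[u]$. Interpolating from $n_0,\dots,n_0+ks$ gives $g(N)$. $\Box$

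### C.4 From degrees to arrays

The *margin problem* also has a fixed label set $\Lambda$ and a fixed degree bound. Its unary input consists of integers $m\ge2$ and $\mu\ge1$, a histogram $h$ of total $m^2\mu$, and integer polynomials $q_{\rm row},q_{\rm col}$. Consider an $m\times m$ array with $\mu$ *slots* in each cell. The task is to count the labelings of all slots with total histogram $h$, such that each row's histogram is a zero of $q_{\rm row}$ and each column's histogram is a zero of $q_{\rm col}$.

We can combine polynomial equations conjunctively by summing squares, and disjunctively by multiplying.

**Lemma 5.** *The margin problem with $\mu=k!$ reduces to version (a) of the degree problem. With $\mu=(2m-2)_{k-2}$, it reduces to version (b).*

*Proof.* For (b), take $N=2m$ and the same $h$. Require $\deg_1(x)$ either to be $0$, or to have total $m\mu$ and be a zero of $q_{\rm row}$. Treat $\deg_2$ and $q_{\rm col}$ in the same way.

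The sets $S_1,S_2$ of objects used at the first and second positions then have size $m$. Only $(m^2-|S_1\cap S_2|)\mu$ injective tuples begin in $S_1\times S_2$. So the sets are disjoint, and all these tuples are labeled. They form the slots of an array, and the answer is $\binom{2m}{m}$ times the margin count.

For (a), take $N=2m+k-2$. Add two labels $\alpha,\beta$, each to be used $\binom m2\mu$ times. The number of labeled tuples is then $s=m(2m-1)\mu$. Require each object to be of one of four kinds:

- unused;
- an *apex*, whose degree is the total histogram;
- a *row*, with $\alpha$-degree $(m-1)\mu$, with $\beta$-degree $0$, and with a $\Lambda$-histogram of total $m\mu$ that is a zero of $q_{\rm row}$;
- a *column*, defined in the same way with $\alpha,\beta$ exchanged and with $q_{\rm col}$.

Suppose there are $j$ apexes. Summing degrees gives $ks\le js+(N-j)(2m-1)\mu$, which simplifies to $(k-2-j)(m-1)\le0$. If $j\ge k-1$, at most $(2m-1)\mu<s$ tuples contain all the apexes. Hence $j=k-2$.

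Exactly $s$ tuples contain these apexes, so all of them are labeled, and the other $2m$ objects are rows or columns. Summing their $\alpha$-degrees and $\beta$-degrees shows that there are $m$ of each. Thus $\alpha$ fills the tuples with two rows, and $\beta$ fills those with two columns. What remains is an array with $k!$ slots per cell. Conversely, every valid array gives a good labeling in this way. The answer is $N!/((k-2)!\,m!^2)$ times the margin count. $\Box$

### C.5 Hardness of the margin problem

We use the following result of Kuang et al. [11, Lemma 3.2], which builds on [2]. There is a finite tile set, with horizontal and vertical compatibility relations and tiles $\theta_1,\dots,\theta_4$, for which the following problem is $\#\mathrm P_1$-hard. Given positive integers $u,v$ in unary, count the tilings of the square of side $T=u+v+2$ whose top line is $\theta_1\theta_2\theta_3^u\theta_4^v$.

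We also need the classical fact that a threshold matrix is determined by its margins (compare [20]):

$(\ast)$ *Let $F_{xy}=\mathbf 1[\alpha_x+\beta_y>0]$, where no $\alpha_x+\beta_y$ is zero. If $A\in[0,1]^{m\times m}$ has the same row and column sums as $F$, then $A=F$.*

Indeed, $\sum_{x,y}(\alpha_x+\beta_y)(F_{xy}-A_{xy})=0$, and every term is nonnegative.

**Lemma 6.** *There are a label set and a degree bound for which the margin problem is $\#\mathrm P_1$-hard under either choice of $\mu$ in Lemma 5, for every $k\ge2$.*

*Proof.* Put $M=T^2$ and $m=3M$. Number the positions of the square $0,\dots,M-1$, line by line. A label is a vector of boundedly many bits. The number of slots in a row or column that have a given combination of bits is linear in its histogram, so our equations may refer to such numbers.

*Registers.* A *row register* is the number of slots in the row that have a certain bit. This bit is used for no other purpose and appears in no column equation. Start with registers $a,a'$ and the equation $a+a'=m-1$. For a polynomial $e$ in earlier registers, we can add further registers holding:

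- $e_+=\max(e,0)$, through the equations $z-z'=e$ and $zz'=0$;
- the quotient and remainder of $e\ge0$ by a positive integer $c$, through $e=cz+z'$ and $z'+z''=c-1$.

In both cases, the new values are uniquely determined. Comparisons are available through $\mathbf 1[e>0]=e_+-(e-1)_+$.

In this way, we provide registers for:

- the quotients and remainders of $a$ by $M$ and by $T$, which make $\hat a$ available;
- $\lfloor(a+t)/3\rfloor$, for $t=0,1,2$;
- the quotients and remainders of $a^2$ and $\hat a^2$ by $m$;
- $(m-a-c)_+$ and $(a-c+1)_+$, for $c\in\{0,1,2,T,T+1\}$;
- the comparisons of $a$ and $a\bmod T$ with the thresholds used below.

The number of registers is fixed, and each holds a function of $a$ with values in $\{0,\dots,m\}$. Give the columns the same registers, on separate bits. Write $a_x$ and $b_y$ for the values of the first register in row $x$ and column $y$.

A row can also *broadcast* a truth value to all its slots, by requiring the count of a bit to be $\mu m$ times that value. Columns can do the same. Every row and column broadcasts its class.

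*Coordinates.* Balance of $(a_x)$ and $(b_y)$ is now a set of linear conditions on $h$. We sum the margin counts over the polynomially many $h$ that satisfy them.

Add a bit, and let $A_{xy}$ be the fraction of the slots in cell $(x,y)$ that have it. After multiplication by $\mu$, the conditions (1) are row and column equations, because the row classes are broadcast. Impose them. With another bit, impose them also with rows and columns exchanged.

By Lemma 1, both lists are permutations of $0,\dots,m-1$. Conversely, for any two permutations, the matrix $\mathbf 1[\hat a_x+b_y\ge m]$ satisfies (1), and by $(\ast)$ it is the only solution. So both bits are determined on every slot.

*Neighbors.* For each $c\in\{0,1,2,T,T+1\}$, add a bit $\ell_c$. Require its count to be $\mu(m-a_x-c)_+$ in row $x$, and $\mu(b_y-c+1)_+$ in column $y$. By $(\ast)$, this holds exactly when $\ell_c=\mathbf 1[b_y\ge a_x+c]$ on every slot. A slot's label therefore tells us whether $b_y-a_x$ is $0$, $1$ or $T$.

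*Tiles.* Each row chooses a tile and broadcasts it. For this we use one bit per tile, with counts $z_\theta$ satisfying $z_\theta(z_\theta-\mu m)=0$ and $\sum_\theta z_\theta=\mu m$. Each column does the same.

Equations of the form $\mathbf 1[a\in I]\cdot(z_\theta-\mu m)=0$, for five intervals $I$, prescribe the top line and one fixed tile for all rows with $a\ge M$. Each row also broadcasts whether $a$ is a position of the square with a right neighbor, and whether it is one with a lower neighbor.

Finally, we set $h_\lambda=0$ for every label $\lambda$ that shows one of these violations:

- $b_y=a_x$, and the row and column tiles differ;
- $b_y=a_x+1$, position $a_x$ has a right neighbor, and the tiles are horizontally incompatible;
- $b_y=a_x+T$, position $a_x$ has a lower neighbor, and the tiles are vertically incompatible.

*Counting.* A valid labeling now consists exactly of two permutations, a tiling, and a free placement of the register bits. If $z(a)$ denotes the value of register $z$ at $a$, the total count is
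$$\Big(m!\prod_{a=0}^{m-1}\prod_z\binom{\mu m}{z(a)}\Big)^2\cdot\#\text{tilings}.$$
The first factor is positive and computable in polynomial time. There are boundedly many equations, with bounded degree and polynomially bounded coefficients. This completes the reduction. $\Box$

Lemmas 3–6 show that every structure of depth at least 2 has a $\#\mathrm P_1$-hard census for some fixed ranges. Together with Section C.1 and the interpolation in Section C.2, this proves Theorem 2. Corollary 1 follows from Theorems 1 and 2. $\Box$

## D Proof of Theorem 3

Take ranges for which the census is hard. Write the partition function as a polynomial $Z_n(w_1,\dots,w_c)$ in the table entries. Choose $\Delta=n^{O(1)}$ such that its degree is at most $\Delta$ and its nonnegative integer coefficients sum to at most $2^\Delta$. We use entries that contain a Kronecker substitution at every scale:
$$e_j=2^{3^j},\qquad w_i=1+\sum_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ c)}2^{-e_j}.$$

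Given $n$, take the least $j$ with $E=e_j\ge10\Delta$. Since $e_{i+1}=e_i^3$, we have $e_{j+c}=n^{O(1)}$. Let $u$ be the vector $w$ truncated after index $j$. Let $\delta$ hold the next $c$ terms, one in each coordinate.

The number $Z_n(u+\delta)$ is a multiple of $2^{-\Delta e_{j+c}}$. It differs from $Z_n(w)$ by at most
$$\Delta\,4^\Delta\,2^{1-e_{j+c+1}}<2^{-\Delta e_{j+c}-2}.$$
One query with $p=\Delta e_{j+c}+2$ therefore determines it exactly.

The polynomial $Y(z)=2^{\Delta E}Z_n(u+z)$ has nonnegative integer coefficients, with sum at most $2^{\Delta E}6^\Delta<2^{E^3}$. Its monomials evaluate at $\delta$ to distinct integer powers of $2^{-E^3}$, because the ratios $e_{i+1}/e_i$ for $i\ge j$ are integers larger than $\Delta$. So the coefficients of $Y$ are the digits of $Y(\delta)$ in base $2^{E^3}$. From them we recover the polynomial $Z_n$, whose coefficients are the census. $\Box$

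## References

[1] L. Babai. Local expansion of vertex-transitive graphs and random generation in finite groups. In *STOC*, 1991.

[2] P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. In *PODS*, 2015.

[3] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *UAI*, 2008.

[4] V. Dalmau and P. Jonsson. The complexity of counting homomorphisms seen from the other side. *Theoretical Computer Science*, 329, 2004.

[5] A. Darwiche. Recursive conditioning. *Artificial Intelligence*, 126, 2001.

[6] M. Gabbay and A. Pitts. A new approach to abstract syntax with variable binding. *Formal Aspects of Computing*, 13, 2002.

[7] D. Harvey and D. Wood. Treewidth of the Kneser graph and the Erdős–Ko–Rado theorem. *Electronic Journal of Combinatorics*, 21(1), 2014.

[8] M. Jaeger. Lower complexity bounds for lifted inference. arXiv:1204.3255.

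[9] S. M. Kazemi, A. Kimmig, G. Van den Broeck, and D. Poole. New liftable classes for first-order probabilistic inference. In *NIPS*, 2016.

[10] R. Kenyon, C. Radin, K. Ren, and L. Sadun. Multipodal structure and phase transitions in large constrained graphs. arXiv:1405.0599.

[11] Q. Kuang, V. Kůla, O. Kuželka, Y. Wang, and Y. Wang. Weighted first order model counting for two-variable logic with axioms on two relations. arXiv:2508.11515.

[12] O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *JAIR*, 70, 2021.

[13] O. Kuželka. Unary functions, automorphisms, and unlabeled first-order model counting. arXiv:2608.30580.

[14] O. Kuželka and Y. Wang. Domain-liftability of relational marginal polytopes. arXiv:2001.05198.

[15] J. Kwisthout, H. Bodlaender, and L. van der Gaag. The necessity of bounded treewidth for efficient inference in Bayesian networks. In *ECAI*, 2010.

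[16] C. Liu and B. Meng. A complexity dichotomy for counting matrices with prescribed margins. arXiv:2612.34544.

[17] L. Lovász and B. Szegedy. Finitely forcible graphons. arXiv:0901.0929.

[18] D. Poole. First-order probabilistic inference. In *IJCAI*, 2003.

[19] N. Robertson and P. Seymour. Graph minors. II. Algorithmic aspects of tree-width. *Journal of Algorithms*, 7, 1986.

[20] H. Ryser. Combinatorial properties of matrices of zeros and ones. *Canadian Journal of Mathematics*, 9, 1957.

[21] N. Taghipour, J. Davis, and H. Blockeel. First-order decomposition trees. In *NIPS*, 2013. arXiv:1306.0751.

[22] N. Taghipour, D. Fierens, G. Van den Broeck, J. Davis, and H. Blockeel. Completeness results for lifted variable elimination. In *AISTATS*, 2013.

[23] G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. In *NIPS*, 2011.

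[24] F. Zheng, Y. Wang, Y. Wang, and O. Kuželka. Scaling exact lifted inference with boundary profile decompositions. arXiv:2612.16720.
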